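\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\title{Dynamic Panel Quantile Regression without Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a dynamic quantile model with persistent shocks, the lagged outcome is endogenous and there may be no lag that is a valid instrument. This paper shows that no instrument has to be supplied. The ranks of the shocks may follow an unknown Markov process of any finite order with a positive transition density. Every smooth first-order quantile autoregression whose slope varies across quantiles, and vanishes on no interval, is then globally identified under a mild stability condition. The result has no exceptional parameter values and uses no completeness or rank condition. We characterize failure exactly: it requires a constant slope, and it is the classical exchange of autoregressive roots. Variation in the slope also permits regular estimation. With individual-specific quantile effects and rank dynamics, we construct an estimator that is $\sqrt{nT}$-asymptotically normal when $n\le T^{1-\gamma}$ for some $\gamma>0$, and we give feasible standard errors.
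\end{abstract}

\section{Introduction}

The quantile autoregression of Koenker and Xiao (2006) lets the effect of last period's outcome depend on the rank of the current shock. With individual effects, it reads
\begin{equation}\label{eq:panel}
y_{it}=\alpha_i(U_{it})+\beta(U_{it})\,y_{i,t-1},\qquad U_{it}\sim U(0,1).
\end{equation}
If the ranks are independent over time, quantile regression estimates $\beta(\tau)$. If they are serially dependent, $y_{i,t-1}$ is endogenous. One must then separate the effect of the past outcome from the persistence of the shocks, which is a version of the state dependence problem of Heckman (1981).

The usual remedy is instrumental variables quantile regression (Chernozhukov and Hansen 2005) with earlier lags as instruments. Galvao (2011) applies it to dynamic panels. Galvao, Hounyo, and Lin (2026) develop a smoothed GMM estimator under weak dependence and prove normality when $n/T\to0$. Their application finds that inflation is much more persistent at low quantiles than at high ones. Two conditions support that finding. Global identification is assumed, and the quantile of the disturbance is assumed to be zero given information dated $t-2$.

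The second condition suits short moving averages but not autoregressive shocks. If $y_t=\beta y_{t-1}+e_t$ and $e_t$ is a Gaussian AR(1) process with coefficient $\rho\ne0$, the covariance of $e_t$ and $y_{t-k}$ is $\rho^k\Var(e_t)/(1-\beta\rho)$. No lag is valid. Recent results on incidental parameter bias (Arellano, Higgins, and Weidner 2026; Chiang and Wu 2026) do not address this difficulty, since they start from exogenous regressors or given instruments.

Linear theory suggests that outside information is indispensable. In the example, $(1-\beta L)(1-\rho L)y_t$ is white noise, so $\beta$ and $\rho$ can be exchanged without changing the law of the data. See Sargan (1964) and Griliches (1967) for this common factor structure, and Ackerberg et al.\ (2023) for related multiple solutions in production function models. Nonlinear models with Markov unobservables have been identified using injectivity of integral operators (Hu and Shum 2012) or instruments (Berry and Compiani 2023). The closest approach is that of Ackerberg, Hahn, and Pan (2022), who use lagged observables to control for a scalar Markov shock. It needs the regressor to vary given those controls, which a lagged dependent variable cannot do.

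This paper makes three contributions. First, we determine exactly when model \eqref{eq:panel} is identified under Markov ranks of unknown law and order. The exchange of roots is the only obstruction. Any variation of $\beta(\tau)$ in $\tau$ therefore identifies the coefficient functions and the rank process. In this class of models, the asymmetry that applied work looks for makes instruments unnecessary. The conclusion holds at every parameter value, not only generically. The slope may change sign or exceed one at some quantiles, and the shocks may be more or less persistent than the structural dynamics. The result extends to predetermined covariates.

Second, we show that this identification is regular. The model implies a valid instrument, built from the past ranks. Variation in the slope lets us choose it so that estimation of those ranks has no first-order effect. This gives a $\sqrt{nT}$-normal estimator under nearly the growth condition of Galvao, Hounyo, and Lin (2026), although each individual has two unknown nuisance functions. Third, we obtain standard errors from the dispersion of the individual estimates.

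Using heterogeneity in place of an exclusion restriction is in the spirit of Lewbel (2012), but the argument is different. Two observationally equivalent structures give two families of lines in the plane. A finite Markov order forces a certain space of functions to be finite-dimensional, and this makes both families algebraic. The first step is inspired by finiteness criteria for Darboux integrable equations (Zhiber and Sokolov 2001), and the second by the algebraization of linear webs (Blaschke and Bol 1938). No theorem from those theories is needed. The estimator uses the familiar devices of a one-step correction, sample splitting, and orthogonal moments (Bickel 1982; Chernozhukov et al.\ 2018), followed by mean-group averaging (Pesaran and Smith 1995).

Section 2 gives the model and the identification theorem. Section 3 defines the estimator, Section 4 derives its limit, and Section 5 treats inference. Section 6 concludes. Proofs are in the Appendix. Throughout, ``smooth'' means infinitely differentiable, primes denote derivatives, and $C$ is a constant that may change between lines.

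\section{Model and identification}

Identification is established for one individual, so we drop the index $i$. Individual effects are thus unrestricted. A \emph{structure} is a strictly stationary process satisfying
\[
y_t=g(y_{t-1},U_t),\qquad g(x,u)=\alpha(u)+\beta(u)x,\qquad U_t\in(0,1),
\]
and the following conditions.
\begin{description}
\item[(A1)] The interior $I$ of the support of $y_t$ is an interval, and $P(y_t\in I)=1$. The functions $\alpha$ and $\beta$ are smooth. For $x\in I$ and $u\in(0,1)$, we have $g(x,u)\in I$ and $g_u(x,u)=\alpha'(u)+\beta'(u)x>0$.
\item[(A2)] For some finite $p\ge1$,
\[
P(U_t\le v\mid y_{t-1},y_{t-2},\ldots)=F(v\mid U_{t-p},\ldots,U_{t-1}),
\]
where $F$ is continuously differentiable on $(0,1)^{p+1}$ and $f=\partial F/\partial v>0$.
\item[(A3)] The function $\beta$ does not vanish on any open interval.
\item[(A4)] For some $u$, we have $|\beta(u)|<1$ and $\alpha(u)/\{1-\beta(u)\}\in I$.
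\end{description}
Assumption (A1) says that the quantile lines do not cross on the support. Assumption (A2) replaces the quantile restriction on lagged instruments. It covers independent ranks and ranks with a Gaussian, Student, Clayton, or Frank copula with positive dependence. Neither $F$ nor $p$ is known. Assumption (A3) allows the slope to cross zero. Assumption (A4) asks for a single quantile line with a stable fixed point inside the support.

We call $g(\cdot,u)$ the \emph{lines} of the structure. A structure is \emph{identified} if every structure with the same outcome law has the same family of lines. Two such structures differ only by an increasing relabeling of $u$. Normalizing $U_t$ to be uniform then determines $\alpha(\tau)$, $\beta(\tau)$, and the law of the ranks. Smoothness is needed only in some labeling.

A structure has an \emph{autoregressive factor} if $\beta$ is constant, the error $e_t=\alpha(U_t)$ has support $\R$, and the following holds for some $\rho\ne\beta$ with $0<|\rho|<1$: given the past, the law of $d_t=e_t-\rho e_{t-1}$ depends only on finitely many lags of $d_t$.

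\begin{theorem}[Identification without instruments]\label{thm:id}
Among all structures satisfying (A1)--(A4), of any finite order, a structure is identified if and only if it has no autoregressive factor. In particular, it is identified whenever $\beta$ is not constant, and whenever the outcome is bounded above or below. Among structures of order at most $p$, the law of $p+2$ consecutive outcomes suffices.
\end{theorem}

\begin{remark}
The theorem cannot be obtained by counting equations and unknowns, and the full support of the ranks cannot be dropped. Take $0<\tilde a<a<1$, and let $V_t$ be independent draws from a density on a short interval around one. Consider the stationary solution of
\[
e_t=1+a\,e_{t-1}V_t,\qquad \tilde e_t=1+\tilde a\,\tilde e_{t-1}/V_t,\qquad y_t=e_t\tilde e_t .
\]
Since $(e_t-1)(\tilde e_t-1)=a\tilde a\,y_{t-1}$,
\[
y_t=e_t+\frac{a\tilde a\,e_t}{e_t-1}\,y_{t-1}
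=\tilde e_t+\frac{a\tilde a\,\tilde e_t}{\tilde e_t-1}\,y_{t-1}.
\]
Each expression is strictly monotone in a first-order Markov shock. The slopes are nonconstant and close to $\tilde a$ and $a$, respectively. Here the conditional support of each shock moves with its lag. The intercept and slope pairs of both representations lie on one conic, a case that appears in the proof.
\end{remark}

\begin{remark}
Some condition like (A3) is also needed. The outcome is itself Markov of order $p+1$. If its conditional support does not depend on the past, all persistence can be assigned to the shock by setting $\beta\equiv0$.
\end{remark}

The result extends to a stationary model with covariates,
\[
y_t=g(y_{t-1},w_t,U_t),\qquad g(x,w,u)=\alpha(u)+\beta(u)x+w^\top\pi(u).
\]
The covariates may respond to past shocks, and so may be correlated with $U_t$. They need not affect the outcome.

\begin{corollary}[Covariates]\label{cor:cov}
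Consider models with uniform ranks that satisfy (A3), and satisfy (A2) with $w_t,w_{t-1},\ldots$ added to the conditioning variables. Suppose that:
\begin{enumerate}
\item[(i)] the support of $w_t$ given the past is a fixed compact set $\mathcal W$ that lies in no hyperplane;
\item[(ii)] $\alpha,\beta,\pi$ are smooth and extend continuously to $[0,1]$, and $\sup|\beta|<1$;
\item[(iii)] the support of $y_t$ is the closure $\bar I$ of an open interval $I$, and $g\in I$ and $g_u>0$ on $\bar I\times\mathcal W\times(0,1)$.
\end{enumerate}
Within this class, the law of $\{(y_t,w_t)\}$ identifies $\alpha$, $\beta$, $\pi$, and the law of the ranks.
\end{corollary}

\section{Estimation}

We return to model \eqref{eq:panel}. Fix a quantile $\tau$ and an upper bound $p$ on the order. Let $\theta=(\alpha,\beta,F)$ range over a set $\Theta$ of structures with uniform ranks, specified in Section 4. A \emph{window} is a run of $2p+3$ consecutive outcomes, written $Y=(y_{-p-1},\ldots,y_{p+1})$. Its law under $\theta$ is $P_\theta$. Put
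\[
y^-=(y_{-p-1},\ldots,y_{-1}),\qquad x=y_0,\qquad
1_\tau=1\{y_{p+1}\le\alpha(\tau)+\beta(\tau)y_p\}.
\]
Let $u_j$ be the rank that $\theta$ assigns to the step $(y_{j-1},y_j)$, and write $\mathbf u=(u_1,\ldots,u_p)$ and $v=u_{p+1}$.

\subsection{An instrument implied by the model}

By (A2), any bounded function $z$ of the past with $\E[z\mid\mathbf u]=0$ satisfies $\E[z(1_\tau-\tau)]=0$. This is the instrument moment of Galvao, Hounyo, and Lin (2026). The difficulty is that $\mathbf u$ depends on the unknown coefficient functions. We choose $z$ to be insensitive to errors in them.

For fixed ranks, each $y_j$ with $j\ge0$ is affine in $x$. To first order, a change in $(\alpha,\beta)$ moves the rank $u_j$ by a linear combination of $1$ and
\[
q_j(x)=\frac1{\alpha'(u_j)+\beta'(u_j)\,y_{j-1}(x)},\qquad j=1,\ldots,p+1 .
\]
Let $c=\alpha(\tau)/\{1-\beta(\tau)\}$. When all ranks equal $\tau$, the function $q_j$ has its pole at
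\[
x=c-\beta(\tau)^{1-j}\,g_u(c,\tau)/\beta'(\tau).
\]
These poles are finite and distinct if $0<|\beta(\tau)|<1$ and $\beta'(\tau)\ne0$. Hence $1,q_1,\ldots,q_{p+1}$ are linearly independent for ranks near $\tau$. With a constant slope they would all be constant functions.

Let $\chi$ be a smooth probability density with support $[-\epsilon_0,\epsilon_0]$. The small number $\epsilon_0$ depends only on $\Theta$ and $\tau$, and does not shrink with the sample size. Let $b(x;\mathbf u,v)$ be $\chi(x-c)$ times the unique linear combination of $1,q_1,\ldots,q_{p+1}$ for which
\begin{equation}\label{eq:b}
\int b\,dx=0,\qquad \int b\,q_j\,dx=0\quad(j\le p),\qquad \int b\,q_{p+1}\,dx=1 .
\end{equation}
Let $\varrho(x,\mathbf u\mid y^-)$ be the conditional density of $(x,\mathbf u)$ given $y^-$ under $\theta$. Let $\zeta(y^-)$ be $\prod_{j<0}\chi(y_j-c)$ divided by its mean under $\theta$. The instrument is
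\begin{equation}\label{eq:z}
z=\frac{\zeta(y^-)\,b(x;\mathbf u,\tau)\prod_{j=1}^p\chi(u_j-\tau)}{\varrho(x,\mathbf u\mid y^-)\,f(\tau\mid\mathbf u)},
\end{equation}
extended by zero outside the support of the numerator. Finally, let $K$ be the density at zero of $y_1-\alpha(\tau)-\beta(\tau)y_0$ under $\theta$, and define
\begin{equation}\label{eq:psi}
\psi_\theta(Y)=-\beta'(\tau)\bigl[\,1_\tau-\tau-Kz\{1_\tau-F(\tau\mid\mathbf u)\}\,\bigr].
\end{equation}

\subsection{Two-step estimator}

For laws $P$ and $Q$ of a window, let $d(P,Q)$ be the supremum of $|P(A)-Q(A)|$ over lower orthants and half-spaces $A$. For each individual, delete $\lceil\log^2T\rceil$ central periods, or one more, so that two halves $k=1,2$ of equal length remain. Let $\widehat P_{ik}$ be the empirical law of the windows in half $k$.

The first step is a measurable $\widehat\theta_{ik}\in\Theta$ that minimizes $d(\widehat P_{ik},P_\theta)$ to within $1/T$. Write $\bar\beta_{ik}$ for its slope at $\tau$. The second step corrects this slope on the other half and averages:
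\[
\widehat\beta_i=\frac12\sum_{k=1}^2\Bigl\{\bar\beta_{ik}+\int\psi_{\widehat\theta_{ik}}\,d\widehat P_{i,3-k}\Bigr\},
\qquad
\widehat\beta=\frac1n\sum_{i=1}^n\widehat\beta_i .
\]

\section{Asymptotic properties}

\subsection{Assumptions}

\begin{description}
\item[(A5)] Individual $i$ follows a structure $\theta_i\in\Theta$ whose slope at $\tau$ is $\beta_{0\tau}$. Individuals are independent. Their $\beta$-mixing coefficients at lag $j$ are at most $Ba^j$, for common constants $B<\infty$ and $a<1$.
\item[(A6)] Each $\theta\in\Theta$ has order at most $p$, uniform ranks, and smooth $F$. The set $\Theta$ is compact under locally uniform convergence of $\alpha,\beta,F$ and all their derivatives. The following bounds hold uniformly on $\Theta$. The function $\alpha$ is bounded, and $|\beta|$ is bounded by a constant below one. For each compact $\mathcal V\subset(0,1)$, $g_u$ is bounded away from zero on $I\times\mathcal V$, and each derivative of $F(v\mid\mathbf u)$ in $v$ is bounded on $\mathcal V\times(0,1)^p$.
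\item[(A7)] For every $\theta\in\Theta$, $\beta(\tau)\ne0$ and $\beta'(\tau)\ne0$.
\item[(A8)] Let $\sigma_i^2$ be the long-run variance of $\psi_{\theta_i}$ along the successive windows of individual $i$. The average $\bar\sigma_n^2=n^{-1}\sum_i\sigma_i^2$ is bounded away from zero.
\end{description}
Assumptions (A5) and (A8) parallel the dependence and variance conditions of Galvao, Hounyo, and Lin (2026). Both $\alpha_i$ and $F_i$ may differ across individuals. Assumption (A6) allows $\Theta$ to be infinite-dimensional and does not require analyticity. Assumption (A7) says that persistence is present and varies at the quantile of interest. An admissible structure is $\alpha(u)=u$ and $\beta(u)=0.8-0.7u$, with a Gaussian copula of any correlation in $(-1,1)$. None of these conditions assumes identification or the rank of a Jacobian.

\subsection{Orthogonality and limiting distribution}

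The next result shows that $\psi_\theta$ removes the first-order error of any preliminary value $\theta$. The bound is global because of Theorem \ref{thm:id}.

\begin{proposition}[Orthogonality]\label{prop:orth}
Under (A6) and (A7), the functions $\psi_\theta$ are uniformly bounded. For each $\epsilon\in(0,1)$ there is a constant $C$ such that, for all $\theta,\theta^*\in\Theta$,
\[
\bigl|\beta(\tau)+\E_{\theta^*}\psi_\theta(Y)-\beta^*(\tau)\bigr|\le C\,d(P_\theta,P_{\theta^*})^{2-\epsilon}.
\]
\end{proposition}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose that (A5)--(A8) hold, $n,T\to\infty$, and $n\le T^{1-\gamma}$ for some $\gamma>0$. Then
\[
\sqrt{nT}\,(\widehat\beta-\beta_{0\tau})/\bar\sigma_n\stackrel d\to N(0,1).
\]
\end{theorem}

\section{Practical inference}

The individual estimates are independent, so no long-run variance has to be estimated directly. Let $\widehat\sigma^2=(T/n)\sum_i(\widehat\beta_i-\widehat\beta)^2$.

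\begin{theorem}[Feasible inference]\label{thm:var}
Under the conditions of Theorem \ref{thm:clt}, $\widehat\sigma^2-\bar\sigma_n^2\stackrel p\to0$ and $\sqrt{nT}(\widehat\beta-\beta_{0\tau})/\widehat\sigma\stackrel d\to N(0,1)$.
\end{theorem}

\section{Concluding remarks}

Within the class studied here, structural persistence and shock persistence can be confused only when the slope is constant. Once it varies across quantiles, the outcome history identifies both. Under the conditions of Section 4, the slope can then be estimated at the rate available with valid instruments.

The Markov condition does not include moving-average shocks, so the results complement those based on lagged instruments. The limit theory covers the model without covariates. The estimator is designed to prove that regular inference is possible. It uses only windows near one steady state, and we have not studied its efficiency, computation, or finite-sample behavior. These questions remain open, as does identification with several lags of the outcome.

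\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:id}}

Consider two structures, the second marked by tildes. Adding redundant lags, we give them a common order $p$. Suppose they give the same law to $p+2$ consecutive outcomes, so that they share $I$.

Let $D=\{(x,g(x,u)):x\in I,\ u\in(0,1)\}$. For $(x,y)\in D$, let $h(x,y)$ be the rank of the line through that point and $m(x,y)=\beta(h(x,y))$ its slope. Both are smooth, with $h_y=1/g_u$ and $h_x=-m/g_u$. A \emph{path} is a finite sequence whose consecutive pairs lie in $D$.

\begin{lemma}\label{lem:basic}
(i) $D$ is open, each of its upper and lower edges is a line or is infinite, and $D=\widetilde D$.
(ii) There is a path from any point of $I$ to any other.
(iii) On every path $(y_0,\ldots,y_{p+1})$, with ranks $u_j$ and $\tilde u_j$ in the two structures,
\begin{equation}\label{eq:same}
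F(u_{p+1}\mid u_1,\ldots,u_p)=\widetilde F(\tilde u_{p+1}\mid\tilde u_1,\ldots,\tilde u_p).
\end{equation}
\end{lemma}

\begin{proof}
(i) Given $x_1,x_2\in I$, there is $C$ such that $\phi(x_1)\le C\phi(x_2)$ for every affine $\phi$ that is positive on $I$. Apply this to differences of lines. It follows that a monotone limit of lines is either affine on $I$ or infinite throughout $I$. Thus $D$ is open and convex. By (A2), $(y_0,U_1,\ldots,U_N)$ has full support in $I\times(0,1)^N$ for every $N$. Hence $D$ is the interior of the support of $(y_0,y_1)$, and so is $\widetilde D$.

(ii) Let $c_0$ be the fixed point in (A4). Some open interval $J\ni c_0$ has $J\times J\subset D$. From any point we can reach $J$ by repeating the stable line, and then step to $c_0$.

The set $R$ of points reachable from $c_0$ is a union of open intervals containing $c_0$, so it is an open interval. Since $y_t\in R$ implies $y_{t+1}\in R$, stationarity makes these two events almost surely equal. From every history, the process later enters $J\subset R$ with positive probability. Therefore $P(y_0\in R)=1$, which gives $R=I$.

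(iii) Both sides are continuous versions of the conditional distribution function of $y_{p+1}$ given $y_0,\ldots,y_p$. The law has full support in the set of paths, so they agree everywhere on that set.
\end{proof}

Lemmas \ref{lem:span}--\ref{lem:geom} use no probability. They use only the stated properties of the functions $g,F,\tilde g,\widetilde F$ and the conclusions of Lemma \ref{lem:basic}. In them we assume that \emph{the two families of lines differ}.

For $u\in(0,1)$ and a function $\phi$ on $I$, define
\[
\eta_u(x)=\frac{\tilde m(x,g(x,u))-\beta(u)}{g_u(x,u)},\qquad
(L_u\phi)(x)=\tilde m(x,g(x,u))\,\phi(g(x,u)).
\]
A line is \emph{shared} if it belongs to both families. If line $u$ is shared, then $\eta_u\equiv0$. Otherwise $\eta_u$ has no zero, because two lines with a common point and a common slope coincide.

\begin{lemma}[Finite span]\label{lem:span}
For any ranks $u_1,u_2,\ldots$, the functions
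\[
\xi_t=L_{u_1}\cdots L_{u_{t-1}}\eta_{u_t},\qquad t\ge1,
\]
lie in the linear span of $\xi_1,\ldots,\xi_p$.
\end{lemma}

\begin{proof}
Take the path that starts at $x$ and has these ranks in the first structure. Move its starting point at unit speed, holding its ranks in the \emph{second} structure fixed. Then $y_t$ has velocity $\dot y_t=\prod_{j\le t}\tilde m(y_{j-1},y_j)$. The rank $u_t=h(y_{t-1},y_t)$ has velocity
\[
\frac{\dot y_t-\beta(u_t)\dot y_{t-1}}{g_u(y_{t-1},u_t)}=\dot y_{t-1}\,\eta_{u_t}(y_{t-1})=\xi_t(x).
\]
The right side of \eqref{eq:same} does not move. Differentiating the left side gives, for $t>p$,
\[
\sum_{j=0}^p\frac{\partial F(u_t\mid u_{t-p},\ldots,u_{t-1})}{\partial u_{t-j}}\;\xi_{t-j}(x)=0 .
\]
The coefficients do not depend on $x$, and the coefficient of $\xi_t$ is $f>0$. Induction on $t$ completes the proof.
\end{proof}

Call a path \emph{regular} if $m\tilde m\ne0$ at each step. By (A3), the regular successors of any point are open and dense among its successors. Perturbing one step at a time shows that regular paths are dense among paths with a given start and length.

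Neither $m$ nor $\tilde m$ vanishes on an interval of the diagonal. Indeed, if $m(x,x)=0$ on an interval, then $h(x,x)$ has derivative $1/g_u>0$ there, contradicting (A3). By (A4) we can therefore choose $(c,c)\in D$ such that
\[
\lambda=m(c,c)\ \text{ satisfies }\ 0<|\lambda|<1,\qquad \mu=\tilde m(c,c)\ne0 .
\]
Put $u_*=h(c,c)$, so that $g(x,u_*)=c+\lambda(x-c)$. Let $G$ be the set of endpoints of regular paths from $c$. It is open and contains $c$, and it is dense by Lemma \ref{lem:basic}(ii). Every point of $I$ has a regular path to a point near $c$, and hence to $c$.

\emph{The line $u_*$ is not shared.} Suppose it were. Start at $c$ with $p$ steps of rank $u_*$, follow a regular path to any $x\in G$, and take a last step of any rank $u$. Then $\xi_1,\ldots,\xi_p$ vanish, so all $\xi_t$ vanish by Lemma \ref{lem:span}. Evaluating the last one at $c$ gives $\eta_u(x)=0$. Every line would then be shared, and the two families would coincide.

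\begin{lemma}[Polynomial relation]\label{lem:poly}
There are a polynomial $r$, positive on $I$, and numbers $\kappa(u)$ such that
\begin{equation}\label{eq:poly}
\tilde m(x,g(x,u))\,r(x)=\kappa(u)\,r(g(x,u)),\qquad x\in I,\ u\in(0,1).
\end{equation}
The same statement holds with the two structures exchanged.
\end{lemma}

\begin{proof}
\textbf{Step 1: a space attached to each point of $G$.}
Let $\sigma$ be a regular path starting in $G$, with ranks $u_1,\ldots,u_N$. Let $W(\sigma)$ be the span of the formal Taylor series of $\xi_1,\ldots,\xi_N$ at its starting point. The operator $L_\sigma=L_{u_1}\cdots L_{u_N}$ maps formal series at the endpoint bijectively to formal series at the start. It preserves orders of vanishing, since it composes with an invertible affine map and multiplies by a series with nonzero constant term. For a concatenation of paths,
\begin{equation}\label{eq:concat}
W(\sigma_1\sigma_2)=W(\sigma_1)+L_{\sigma_1}W(\sigma_2).
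\end{equation}

Let $k$ be the largest dimension of any $W(\sigma)$. Then $k\le p$ by Lemma \ref{lem:span}, and $k\ge1$ because $\eta_{u_*}(c)\ne0$. Call $\sigma$ \emph{full} if $\dim W(\sigma)=k$. By \eqref{eq:concat}, a regular path in $G$ that contains a full path is full. Any two points of $G$ are joined by a regular path. Thus each $x\in G$ is the end of a full path $\sigma_1$ and the start of a full path $\sigma_2$.

For any such pair, maximality of $k$ and \eqref{eq:concat} give $W(\sigma_2)=L_{\sigma_1}^{-1}W(\sigma_1)$. Hence $W(\sigma_2)$ is the same for all full paths starting at $x$. Call this space $W_x$. Applying \eqref{eq:concat} to one step followed by a full path gives
\begin{equation}\label{eq:inv}
L_uW_y=W_x,\qquad \eta_u\in W_x,
\end{equation}
for every regular step $(x,y)$ of rank $u$ with $x\in G$. In such statements a function stands for its Taylor series at the point concerned.

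\textbf{Step 2: the space near $c$.}
From a full path starting at $c$, choose $\phi_1,\ldots,\phi_k$ among the $\xi_t$ with independent Taylor series at $c$. For $x$ near $c$, the same ranks give a regular path from $x$. The Taylor series at $x$ remain independent, since some finite minor of their coefficients is nonzero. They therefore span $W_x$.

Linearly independent formal power series over $\R$ have a nonzero Wronskian (Bostan and Dumas 2010). So the Wronskian of $\phi_1,\ldots,\phi_k$ is nonzero at some point near $c$. At that point the orders of vanishing in $W_x$ are $0,\ldots,k-1$. By \eqref{eq:inv} the same holds at $c$, so the Wronskian is nonzero at $c$.

Near $c$, the span of the $\phi_j$ is thus the solution space of a nonsingular linear differential equation of order $k$. A smooth function whose Taylor series lies in $W_x$ for all $x$ near $c$ solves this equation. By \eqref{eq:inv}, $L_{u_*}$ maps the solution space into itself. In a basis ordered by vanishing at $c$, it is triangular with the distinct diagonal entries $\mu\lambda^j$, $0\le j<k$. It therefore has eigenfunctions $\omega_j$ that vanish to exact order $j$. The ratio $Q_j=\omega_j/\omega_0$ satisfies $Q_j(c+\lambda s)=\lambda^jQ_j(c+s)$ for small $s$. Hence
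\[
Q_j(c+s)=\lim_{N\to\infty}\lambda^{-jN}Q_j(c+\lambda^Ns)=C_js^j,\qquad C_j\ne0 .
\]
Let $\mathcal P$ be the space of polynomials of degree less than $k$. We have shown that $W_x=\omega_0\mathcal P$ for $x$ near $c$.

\textbf{Step 3: extension to $I$.}
For any $x\in I$, choose a regular path $\sigma$ from $x$ to $c$. The function $L_\sigma\omega_0$ is smooth and nonzero near $x$. Invertible affine substitutions preserve $\mathcal P$. So \eqref{eq:inv} gives $W_{x_1}=(L_\sigma\omega_0)\mathcal P$ for $x_1\in G$ near $x$.

A formal series that multiplies $\mathcal P$ into itself is constant, as one sees by applying it to the monomials of degrees $0$ and $k-1$. Any two of the functions $L_\sigma\omega_0$ thus have equal logarithmic derivatives at the points of $G$ in their common neighborhood. By density, these derivatives agree on the whole overlap. They define one smooth function on $I$. Integrating it and exponentiating gives a smooth $\omega>0$ on $I$ with $W_x=\omega\mathcal P$ for all $x\in G$.

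Now \eqref{eq:inv} gives
\[
\partial_x(L_u\omega/\omega)=0,\qquad \partial_x^k(\eta_u/\omega)=0
\]
on a dense set of pairs $(x,u)$. By continuity these equations hold on $I\times(0,1)$. With $r=1/\omega$, the first is \eqref{eq:poly}.

\textbf{Step 4: $r$ is a polynomial.}
Evaluating \eqref{eq:poly} at $(c,u_*)$ gives $\kappa(u_*)=\mu$. Therefore
\[
\mu\,r(c+\lambda(x-c))-\lambda\,r(x)=g_u(x,u_*)\,\eta_{u_*}(x)\,r(x).
\]
By Step 3, the right side is a polynomial of degree at most $k$. For $j>k$ it follows that
\[
r^{(j)}(x)=\mu\lambda^{j-1}\,r^{(j)}(c+\lambda(x-c)).
\]
Choose $j$ with $|\mu\lambda^{j-1}|<1$ and iterate. The argument on the right converges to $c$, so $r^{(j)}=0$ on $I$.

The assumptions are symmetric in the two structures, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:geom}
If the two families of lines differ, then $I=\R$.
\end{lemma}

\begin{proof}
The union of the shared lines is closed in $D$. Let $S$ be the connected component of its complement that contains $(c,c)$. In each structure, $S$ is swept out by the lines with ranks in an open interval. We consider only those lines, none of which is shared. Identifying each line with its pair of intercept and slope gives two arcs $A$ and $\widetilde A$ in the coefficient plane.

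\textbf{Step 1: the arcs lie on one conic or on two distinct straight lines.}
Fix a line $u$ in $S$. By \eqref{eq:poly}, the function $H(x)=\tilde m(x,g(x,u))$ is rational. The line of the second family through $(x,g(x,u))$ has coefficients
\[
(a_0,a_1)=\bigl(g(x,u)-xH(x),\ H(x)\bigr).
\]
This rational map has the rational inverse
\begin{equation}\label{eq:proj}
x=\frac{a_0-\alpha(u)}{\beta(u)-a_1}.
\end{equation}
So it is birational onto an irreducible algebraic curve. As $x$ ranges over $I$, it traces a nondegenerate subarc of $\widetilde A$. For nearby $u$ these subarcs overlap in infinitely many points, and the curves coincide. By connectedness, a single irreducible curve $\widetilde\Gamma$ arises for all $u$, and it contains $\widetilde A$.

The map \eqref{eq:proj} is projection from the point $(\alpha(u),\beta(u))$. By B\'ezout's theorem, its degree on $\widetilde\Gamma$ equals the degree of $\widetilde\Gamma$ minus the multiplicity of that point on $\widetilde\Gamma$. This difference must be one. An irreducible curve has finitely many singular points (Fulton 1969), so the multiplicity is at most one for all but finitely many $u$. Hence $\widetilde\Gamma$ is either a straight line disjoint from $A$, or an irreducible conic containing $A$. The same argument with the structures exchanged proves the claim.

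Suppose now that $I\ne\R$. Replacing $(y,u)$ by $(-y,1-u)$ if necessary, assume that $I$ is bounded below. The lower edge of $S$ is then a finite line $\ell$. Both arcs converge to $\ell$ at their lower ends.

\textbf{Step 2: the conic is impossible.}
An irreducible conic is nonsingular. Let $(t_0,t_1)\ne0$ be its tangent vector at $\ell$, and choose $x\in I$ with $t_0+t_1x\ne0$. The height of a line at $x$ is then a local coordinate on the conic near $\ell$. For $y$ slightly above $\ell(x)$, the two lines through $(x,y)$ are close to $\ell$ and have the same coordinate. They coincide, although $S$ contains no shared line.

\textbf{Step 3: two straight lines are impossible.}
In this case the two families are $\ell+s\phi$ for $0<s<s_+$, and $\ell+s\tilde\phi$ for $0<s<\tilde s_+$. Here $\phi$ and $\tilde\phi$ are linearly independent affine functions, positive on $I$. The families have the same upper edge, so $s_+=\tilde s_+=\infty$. Thus $I$ is unbounded above. Since $\ell$ is bounded below on $I$, its slope $\ell'$ is nonnegative.

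At least one of $\phi$ and $\tilde\phi$ is nonconstant. Exchanging the structures if necessary and rescaling, we take $\tilde\phi(x)=x-e$. Then $e\notin I$ and $\phi(e)\ne0$. The line of the second family through $(x,\ell(x)+s\phi(x))$ has slope $\ell'+s\phi(x)/(x-e)$. So \eqref{eq:poly} becomes the polynomial identity
\begin{equation}\label{eq:pencil}
\{\ell'\cdot(x-e)+s\phi(x)\}\,r(x)=\kappa_s\,(x-e)\,r(\ell(x)+s\phi(x)),\qquad s>0 .
\end{equation}
Setting $x=e$ gives $r(e)=0$. We claim that $\ell(e)=e$.

Suppose that $\ell'>0$. Evaluating \eqref{eq:pencil} at a point where $(x-e)r(\ell(x))\ne0$ shows that $\kappa_s$ has a limit $\kappa_0$ as $s\downarrow0$. Then $\ell'r=\kappa_0\,r\circ\ell$ and $\kappa_0\ne0$. The increasing map $\ell$ sends the finite set of real roots of $r$ into itself, so it fixes each root.

Suppose instead that $\ell$ is a constant $\ell_0$. Then $\phi$ is nonconstant by (A3), and $\kappa_s\ne0$. By \eqref{eq:pencil}, the zero set of $t\mapsto r(\ell_0+st)$ does not depend on $s$. This finite set contains $(e-\ell_0)/s$ for every $s>0$, so $e=\ell_0$. This proves the claim.

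Every line of the second family in $S$ therefore passes through $(e,e)$. One of them also passes through $(c,c)$, so it is the diagonal. No other line of that family can then meet the diagonal over $I$. This contradicts (A4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Suppose the families differ. Then $I=\R$ by Lemma \ref{lem:geom}. The inequality $\alpha'(u)+\beta'(u)x>0$ for all real $x$ forces $\beta$ to be constant. Likewise $\tilde\beta$ is a constant $\rho$. We have $\rho\ne\beta$ because the families differ, and $0<|\rho|<1$ by (A3) and (A4). A finite edge of $D$ would have both slopes, so $D=\R^2$.

Let $\Psi(y_0,\ldots,y_{p+1})$ be the common value in \eqref{eq:same}. It is unchanged when a multiple of $(\beta^t)$ or of $(\rho^t)$ is added to $(y_t)$. These two sequences span the kernel of the linear map
\[
(y_0,\ldots,y_{p+1})\mapsto(d_2,\ldots,d_{p+1}),\qquad d_t=y_t-(\beta+\rho)y_{t-1}+\beta\rho\,y_{t-2}.
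\]
Hence $\Psi$ is a function of $d_2,\ldots,d_{p+1}$. Since $d_t=e_t-\rho e_{t-1}$, the structure has an autoregressive factor.

Conversely, suppose there is such a factor. For $p$ large enough, the continuous function $\Psi$ depends only on the $d_t$. Put $\tilde e_t=y_t-\rho y_{t-1}$, so that $d_t=\tilde e_t-\beta\tilde e_{t-1}$. Then $\Psi$ is a continuously differentiable function of $\tilde e_1,\ldots,\tilde e_{p+1}$, with positive derivative in the last argument. Let $\Phi$ be the standard normal distribution function. The choices $\widetilde U_t=\Phi(\tilde e_t)$, $\tilde\alpha=\Phi^{-1}$, and $\tilde\beta=\rho$ give a second structure for the same process.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cov}}

Take two models with the same observable law. The functions $g(x,w,0)$ and $g(x,w,1)$ are continuous and give the ends of the conditional support of the outcome. They are therefore common to both models. As in Lemma \ref{lem:basic}, full support and continuity give \eqref{eq:same} along all paths with covariates in $\mathcal W$.

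Freeze the covariate at $w\in\mathcal W$. Every line of either model is then a contraction with its fixed point in $I$. Each such fixed point is reachable from all of $I$. Let $I_w$ be the set reachable from one of them. It is a bounded open interval, invariant under both families, and it contains all the fixed points. Any two of its points are joined by a path. Lemma \ref{lem:geom} applies on $I_w$, so the two families coincide. That is,
\[
\tilde g(x,w,\varphi_w(u))=g(x,w,u)\quad\text{for all }x\text{ and }u,
\]
for an increasing bijection $\varphi_w$ of $(0,1)$.

Now fix a history and vary only the current covariate. Equation \eqref{eq:same} reads $F(u\mid\mathbf u)=\widetilde F(\varphi_w(u)\mid\tilde{\mathbf u})$, where neither vector of lagged ranks involves $w$. So $\varphi_w$ does not depend on $w$. Uniformity of the ranks makes it the identity. Since $\mathcal W$ lies in no hyperplane, all coefficients agree, and so do the laws of the ranks. \qed

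\subsection{Proof of Proposition \ref{prop:orth}}

Write $d=d(P_\theta,P_{\theta^*})$. The prefix $\Delta$ denotes a quantity under $\theta^*$ minus the same quantity under $\theta$. We write $O(d^{s-})$ for a term that is $O(d^{s-\epsilon})$ for every $\epsilon>0$, uniformly on $\Theta$. We use two standard inequalities. Integration by parts on a box containing all supports gives, for smooth $H$,
\begin{equation}\label{eq:parts}
|\E_\theta H-\E_{\theta^*}H|\le C\,d\,\|H\|_{C^{2p+3}}.
\end{equation}
Also, for functions on a fixed cube with a common bound on each derivative, the Gagliardo--Nirenberg inequality (Nirenberg 1959) gives
\begin{equation}\label{eq:interp}
\|H\|_{C^j}\le C_{j,\epsilon}\|H\|_{L^2}^{1-\epsilon}\qquad\text{for all }j\ge0\text{ and }\epsilon\in(0,1).
\end{equation}

\textbf{Step 1: continuity and localization.}
Let $\theta_N\to\theta$ in $\Theta$. The laws of the rank processes are tight because their margins are uniform. Any weak limit is stationary with transition $F$, and there is only one such law because $f>0$. The series
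\[
y_t=\sum_{j\ge0}\alpha(U_{t-j})\prod_{l<j}\beta(U_{t-l})
\]
converges uniformly by (A6). Hence $P_{\theta_N}$ converges weakly to $P_\theta$. The outcomes are bounded, so $\theta\mapsto P_\theta$ is injective by Theorem \ref{thm:id}. By compactness, the distance between $\theta$ and $\theta^*$ in $\Theta$ tends to zero uniformly as $d\to0$.

The fixed point of line $v$ lies in $\bar I$. Its derivative in $v$ is $g_u/(1-\beta)$, which is bounded away from zero for $v$ near $\tau$. Thus a square of fixed size around $(c,c)$ lies in $D$, and its ranks lie in a fixed compact set. Let
\[
\Psi_\theta(y_0,\ldots,y_{p+1})=F(v\mid\mathbf u).
\]
On a cube of fixed size around $(c,\ldots,c)$, all derivatives of $\Psi_\theta$ are uniformly bounded. The transition density $\partial\Psi_\theta/\partial y_{p+1}$ is uniformly bounded away from zero there.

Let $M_\theta(a_0,a_1)=P_\theta(y_1\le a_0+a_1y_0)$ and $A(v)=(\alpha(v),\beta(v))$. Near $A(\tau)$,
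\[
M_\theta(a_0,a_1)=\E_\theta F\bigl(h(y_0,a_0+a_1y_0)\mid U_{1-p},\ldots,U_0\bigr).
\]
By (A6), all derivatives of $M_\theta$ are uniformly bounded on a square of fixed size around $A(\tau)$.

Put $\mathcal N=[\tau-\epsilon_0,\tau+\epsilon_0]$. By compactness, we can choose $\epsilon_0$ so that three properties hold for all $\theta$. Paths with $|x-c|\le\epsilon_0$ and ranks in $\mathcal N$ stay in the central half of the cube. The arc $A(\mathcal N)$ stays in the central half of the square. Finally, $\beta\beta'\ne0$ on $\mathcal N$, and the poles of the $q_j$ are distinct for ranks in $\mathcal N$.

The Gram matrix that defines $b$ in \eqref{eq:b} is then uniformly invertible. The mean that normalizes $\zeta$ is positive and continuous in $\theta$, so it is bounded away from zero. Thus $z$ and $zF(\tau\mid\mathbf u)$ are smooth functions of the window with uniformly bounded derivatives. They depend continuously on $\theta$ in the supremum norm. In particular $\psi_\theta$ is uniformly bounded, and it suffices to treat small $d$.

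\textbf{Step 2: the observable functions are close.}
Since $|\Delta M|\le d$, inequality \eqref{eq:interp} shows that every derivative of $\Delta M$ is $O(d^{1-})$ on a neighborhood of $A(\mathcal N)$.

Let $\chi_+$ be a smooth cutoff that equals one on the central half of the cube and is supported in its central three quarters. Put $H=\chi_+\Delta\Psi$. The random variable
\[
\int(\chi_+H)(y_0,\ldots,y_p,s)\,\bigl[1\{y_{p+1}\le s\}-\Psi_{\theta^*}(y_0,\ldots,y_p,s)\bigr]\,ds
\]
is a smooth function of the window. Its mean is zero under $\theta^*$ and $-\E_\theta\int H^2ds$ under $\theta$.

On the cube, the law of $(y_0,\ldots,y_p)$ dominates a fixed positive multiple of Lebesgue measure. To see this, condition on $y^-$ lying near $(c,\ldots,c)$ and use the lower bound on the transition density. Inequalities \eqref{eq:parts} and \eqref{eq:interp} now give
\[
\|H\|_{L^2}^2\le C\,d\,\|H\|_{C^{2p+3}}\le C\,d\,\|H\|_{L^2}^{1-\epsilon}.
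\]
So $\|H\|_{L^2}=O(d^{1-})$. By \eqref{eq:interp}, $\Delta\Psi$ and all its derivatives are $O(d^{1-})$ on the central half of the cube.

\textbf{Step 3: the structural functions are close.}
Let $\delta_0$ and $\delta_1$ be the $C^0$ and $C^1$ norms of $(\Delta\alpha,\Delta\beta)$ on $\mathcal N$. By Step 1, $\delta_1\to0$ as $d\to0$. Define $\nu=\Delta\alpha-\alpha'\Delta\beta/\beta'$, so that
\begin{equation}\label{eq:decomp}
(\Delta\alpha,\Delta\beta)=(\nu,0)+\frac{\Delta\beta}{\beta'}\,(\alpha',\beta').
\end{equation}
Take a path with $|x-c|\le\epsilon_0$ and with ranks $u_j\in\mathcal N$ under $\theta$. Its ranks $u_j^*$ under $\theta^*$ solve $g^*(y_{j-1},u_j^*)=g(y_{j-1},u_j)$. Taylor expansion and \eqref{eq:decomp} give
\[
u_j^*-u_j=-\frac{\Delta\beta(u_j)}{\beta'(u_j)}-\nu(u_j)\,q_j(x)+O(\delta_0\delta_1).
\]
Along the same path,
\[
\Delta\Psi=\Delta F(v\mid\mathbf u)+\sum_{j=1}^{p+1}\frac{\partial F^*(v\mid\mathbf u)}{\partial u_j}\,(u_j^*-u_j)+O(\delta_0^2).
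\]
Hold $(\mathbf u,v)$ fixed and integrate against $b$. By \eqref{eq:b}, only the term in $q_{p+1}$ and the remainder survive:
\begin{equation}\label{eq:nu}
\int b\,\Delta\Psi\,dx=-f^*(v\mid\mathbf u)\,\nu(v)+O(\delta_0\delta_1).
\end{equation}

Uniformity of the ranks gives $M_\theta(A(v))=v=M_{\theta^*}(A^*(v))$. Differentiating the first equality gives $\nabla M_\theta\cdot A'(v)=1$. Let $K(v)$ be $\partial M_\theta/\partial a_0$ at $A(v)$, so that $K(\tau)=K$. Expanding the second equality around $A(v)$ and using \eqref{eq:decomp}, we obtain
\begin{equation}\label{eq:marg}
\Delta M(A(v))+K(v)\,\nu(v)+\frac{\Delta\beta(v)}{\beta'(v)}=O\bigl(\delta_0^2+\delta_0\|\Delta M\|_{C^1}\bigr).
\end{equation}
Equations \eqref{eq:nu} and \eqref{eq:marg} hold for all $v\in\mathcal N$, and $f^*$ is bounded away from zero there. With Step 2, they give $\delta_0\le O(d^{1-})+C\delta_0\delta_1$. Since $\delta_1$ is small, $\delta_0=O(d^{1-})$. Then $\delta_1=O(d^{1-})$ by \eqref{eq:interp}.

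Finally, $f(v\mid\mathbf u)=g_u(y_p,v)\,\partial\Psi_\theta/\partial y_{p+1}$, and the same identity holds under $\theta^*$ at the ranks $u_j^*$. The bounds just proved give $f^*-f=O(d^{1-})$ on $\mathcal N^{p+1}$.

\textbf{Step 4: the mean of the score.}
Evaluate $\Delta\Psi$ at $(y_0,\ldots,y_p,g(y_p,\tau))$. Conditioning on the past, and then using \eqref{eq:parts} and Step 2, gives
\[
\E_{\theta^*}\bigl[z\{1_\tau-F(\tau\mid\mathbf u)\}\bigr]=\E_{\theta^*}[z\,\Delta\Psi]=\E_\theta[z\,\Delta\Psi]+O(d^{2-}).
\]
By \eqref{eq:z}, \eqref{eq:nu}, and the bounds in Step 3,
\[
\E_\theta[z\,\Delta\Psi]=\int\frac{\prod_j\chi(u_j-\tau)}{f(\tau\mid\mathbf u)}\int b\,\Delta\Psi\,dx\,d\mathbf u=-\nu(\tau)+O(d^{2-}).
\]
Also $\E_{\theta^*}[1_\tau-\tau]=\Delta M(A(\tau))$. Substituting in \eqref{eq:psi} and using \eqref{eq:marg},
\[
\E_{\theta^*}\psi_\theta=-\beta'(\tau)\{\Delta M(A(\tau))+K\nu(\tau)\}+O(d^{2-})=\Delta\beta(\tau)+O(d^{2-}).\qquad\qed
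\]

\subsection{Proof of Theorem \ref{thm:clt}}

All bounds are uniform in $i$, and $\epsilon>0$ is arbitrarily small. We use three standard facts about bounded, stationary, geometrically $\beta$-mixing sequences (Rio 2017).
\begin{enumerate}
\item[(a)] The law of $N$ blocks separated by gaps of $s$ periods is within $CNa^s$, in total variation, of the product of their marginal laws.
\item[(b)] An average of $N$ terms $X_t$ has variance at most $C\|X_1\|_{L^4}^2/N$.
\item[(c)] Its centered fourth moment is $O(N^{-2})$.
\end{enumerate}

\textbf{First step.}
Orthants and half-spaces form a Vapnik--Chervonenkis class. For $N$ independent windows, the fourth moment of the distance $d$ between the empirical and true laws is therefore $O(N^{-2})$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Split the windows in a half into $\lceil\log^2T\rceil$ interleaved subsequences. Fact (a) and Minkowski's inequality give $\E\,d(\widehat P_{ik},P_{\theta_i})^4=O(T^{-2+\epsilon})$. By the definition of $\widehat\theta_{ik}$,
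\[
d_{ik}:=d(P_{\widehat\theta_{ik}},P_{\theta_i})\le2\,d(\widehat P_{ik},P_{\theta_i})+1/T .
\]
Hence $\E d_{ik}^4=O(T^{-2+\epsilon})$.

\textbf{Second step.}
Write $\widehat\beta_i-\beta_{0\tau}=S_i+R_i$, where
\[
S_i=\frac12\sum_k\int\psi_{\theta_i}\,d\widehat P_{ik},\qquad R_i=\frac12\sum_k(B_{ik}+V_{ik}),
\]
\[
B_{ik}=\bar\beta_{ik}+\int\psi_{\widehat\theta_{ik}}\,dP_{\theta_i}-\beta_{0\tau},\qquad
V_{ik}=\int(\psi_{\widehat\theta_{ik}}-\psi_{\theta_i})\,d(\widehat P_{i,3-k}-P_{\theta_i}).
\]
Here we used $\E_{\theta_i}\psi_{\theta_i}=0$, which is Proposition \ref{prop:orth} with $\theta^*=\theta$. The same proposition gives $\E|B_{ik}|=O(T^{-1+\epsilon})$ and $\E B_{ik}^2=o(1/T)$.

All these variables are bounded. By (a), treating the two halves as independent changes their moments by $o(T^{-2})$. Under independence, $V_{ik}$ has mean zero given half $k$. By (b), its conditional variance is at most
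\[
C\,\|\psi_{\widehat\theta_{ik}}-\psi_{\theta_i}\|_{L^4(P_{\theta_i})}^2/T .
\]
This norm is bounded and tends to zero with $d_{ik}$. Indeed, the smooth factors in \eqref{eq:psi} and the constant $K$ converge by Steps 1 and 2 of the preceding proof. The indicators differ only when the true rank lies in a shrinking interval around $\tau$. Therefore
\begin{equation}\label{eq:R}
\E R_i=O(T^{-1+\epsilon}),\qquad \E R_i^2=o(1/T).
\end{equation}

\textbf{Conclusion.}
The $R_i$ are independent. So $\sqrt{nT}\,n^{-1}\sum_iR_i$ has variance $o(1)$. Its mean is $O(\sqrt{n/T}\,T^\epsilon)$, which tends to zero for $\epsilon<\gamma/2$.

The variables $\sqrt T S_i$ are independent and centered. Their variances are $\sigma_i^2+o(1)$, because the autocovariances decay geometrically and the deleted periods are a vanishing fraction of the sample. Their fourth moments are bounded by (c). Lyapunov's theorem and (A8) complete the proof. \qed

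\subsection{Proof of Theorem \ref{thm:var}}

The variables $TS_i^2$ are independent with bounded variances, so $n^{-1}\sum_iTS_i^2-\bar\sigma_n^2\stackrel p\to0$. By \eqref{eq:R}, $n^{-1}\sum_iTR_i^2\stackrel p\to0$. The cross term is negligible by the Cauchy--Schwarz inequality. Finally,
\[
\widehat\sigma^2=\frac Tn\sum_i(S_i+R_i)^2-T(\widehat\beta-\beta_{0\tau})^2,
\]
and the last term is $O_p(1/n)$ by Theorem \ref{thm:clt}. The studentized limit follows from Slutsky's theorem and (A8). \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ackerberg, D., G. Frazer, K. Kim, Y. Luo, and Y. Su (2023). Under-identification of structural models based on timing and information set assumptions. arXiv:2303.15170.

Ackerberg, D., J. Hahn, and Q. Pan (2022). Nonparametric identification using timing and information set assumptions with an application to non-Hicks neutral productivity shocks. Working paper.

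Arellano, M., A. Higgins, and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Berry, S. and G. Compiani (2023). An instrumental variable approach to dynamic models. \emph{Review of Economic Studies} 90.

Bickel, P. (1982). On adaptive estimation. \emph{Annals of Statistics} 10.

Blaschke, W. and G. Bol (1938). \emph{Geometrie der Gewebe}. Springer.

Bostan, A. and P. Dumas (2010). Wronskians and linear independence. \emph{American Mathematical Monthly} 117.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73.

Chiang, H. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

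Fulton, W. (1969). \emph{Algebraic Curves}. Benjamin.

Galvao, A. (2011). Quantile regression for dynamic panel data with fixed effects. \emph{Journal of Econometrics} 164.

Galvao, A., U. Hounyo, and J. Lin (2026). GMM for panel data quantile regression. arXiv:2610.12824.

Griliches, Z. (1967). Distributed lags: A survey. \emph{Econometrica} 35.

Heckman, J. (1981). Heterogeneity and state dependence. In S. Rosen (Ed.), \emph{Studies in Labor Markets}. University of Chicago Press.

Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171.

Koenker, R. and Z. Xiao (2006). Quantile autoregression. \emph{Journal of the American Statistical Association} 101.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30.

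Nirenberg, L. (1959). On elliptic partial differential equations. \emph{Annali della Scuola Normale Superiore di Pisa} 13.

Pesaran, M. H. and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics} 68.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Sargan, J. D. (1964). Wages and prices in the United Kingdom: A study in econometric methodology. In \emph{Econometric Analysis for National Economic Planning}. Butterworths.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhiber, A. and V. Sokolov (2001). Exactly integrable hyperbolic equations of Liouville type. \emph{Russian Mathematical Surveys} 56.
\par}
\end{document}
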